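# Solving Continuous-time Dynamic Network Flows Exactly Is EXPTIME-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

A minimum cost flow in discrete time can be computed in time polynomial in the horizon and in the encoding length of the remaining data. For continuous time, Hashemi, Nasrabadi and Skutella gave algorithms that converge to the optimum value. We determine the complexity of reaching it. Suppose that the data are rational, that transit costs and storage capacities are piecewise linear, and that all other data are piecewise constant. We prove that deciding whether the optimum value is at most a given number is EXPTIME-complete. Hardness holds for a single commodity, with unit horizon, zero transit times, unlimited storage, and costs, capacities and supplies that do not depend on time. Hence no polynomial algorithm exists, and this conclusion needs no complexity assumption. The matching upper bound comes from a single convex quadratic program of pseudo-polynomial size.

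The problem is also EXPTIME-complete on a fixed graph with fixed transit times. For a fixed network with periodic costs, it is undecidable whether a given initial storage keeps the optimum value within a given bound for all even horizons. All lower bounds concern exact solution, not approximation.

**Keywords:** Dynamic network flows, continuous linear programming, storage costs, computational complexity, duality.

## 1 Introduction

Dynamic network flows, which go back to Ford and Fulkerson [6], describe how a commodity is shipped and stored over time. If time advances in unit steps, a cheapest dynamic flow is a static flow in a network with one copy of each node per step. If time is continuous, an optimum flow may switch at moments that appear nowhere in the data, and finding these moments becomes part of the problem.

Hashemi, Nasrabadi and Skutella [12] search for them by refining a partition of time and by purification. They regard the continuous model as much harder than the discrete one, and in their experiments the partitions grow quickly. One might hope that a better refinement or pivoting rule would give an efficient exact method. We prove that there is no such method.

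### 1.1 Problem Description and Formulation

Let $G=(N,A)$ be a directed graph, with parallel arcs and loops allowed, and let $T>0$ be a time horizon. An arc $e$ has a transit cost $c_e(t)$, a capacity $a_e(t)$ and a transit time $\lambda_e(t)\ge0$. A node $i$ has a supply rate $r_i(t)$, a storage cost $d_i(t)$, a storage capacity $b_i(t)$ and an initial storage $y_i(0)$. The *Continuous-time Dynamic Network Flow Problem* of [12] asks for measurable flow rates $x_e$ solving

$$
\begin{aligned}
\text{CDNFP:}\quad \min\ & \int_0^T \big(c(t)^Tx(t)+d(t)^Ty(t)\big)\,dt\\
\text{s.t. } & y_i(t)=y_i(0)+\int_0^t r_i-\sum_{e\text{ leaves }i}\int_0^t x_e+\sum_{e\text{ enters }i}\int_{\{s\ge0:\ s+\lambda_e(s)\le t\}}x_e,\\
& 0\le x(t)\le a(t),\qquad 0\le y(t)\le b(t),\qquad t\in[0,T].
\end{aligned}
$$

We write $V$ for the optimum value, with $V=\infty$ if there is no feasible flow. The *threshold problem* asks whether $V\le K$ for a given rational $K$. Throughout we make the main assumption of [12], with rational data.

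**Assumption 1.** *The functions $c$ and $b$ are piecewise linear, and each $b_i$ is continuous or identically $\infty$. The functions $a,r,d,\lambda$ are piecewise constant. All numbers are rational and encoded in binary.*

We call an instance *stationary* if $\lambda=0$, $b=\infty$, and $c,a,r,d$ are constant. The case $\lambda=0$, $b=\infty$, $d=0$ is the *Continuous-time Network Flow Problem (CNFP)*.

### 1.2 Results from the Literature

For CNFP, Anderson and Philpott [2] devised a simplex method and Philpott and Craddock [17] an adaptive discretization. The problem belongs to the class of separated continuous linear programs. For this class with linear data, Anderson, Nash and Perold [1] proved that piecewise constant optima exist. Pullan gave a discretization algorithm [18] and treated rational transit times [19]. Luo and Bertsimas [16] made the breakpoints variables of a nonconvex quadratic program. Weiss [22] gave a finite simplex algorithm under a nondegeneracy assumption.

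Polynomial running times are known in special cases and for approximation. Hajek and Ogier [10] minimize total delay towards a single destination when transit times are zero. Fleischer and Sethuraman [5] give an approximation scheme for general transit and storage costs, and note that optimum solutions are not known to have polynomial size. Frascaria and Olver [7] solve a single-source, single-sink problem with scheduling costs by successive shortest paths, a method that can need exponentially many steps [23].

As for lower bounds, Klinz and Woeginger [14] proved minimum cost flows over time NP-hard. Kamiyama [13] recently proved PP-hardness on a fixed graph. Disser and Skutella [4] showed that computing the average arrival time of an earliest arrival flow is NP-hard. These results all use transit times, and none of them excludes a polynomial algorithm unconditionally.

### 1.3 Contribution and Organization of the Paper

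Our main result, Theorem 5.1, is that the threshold problem under Assumption 1 is EXPTIME-complete. It is already hard with $T=1$, both for stationary instances and for CNFP with linear costs. The discrete-time problem with $T=1$ is an ordinary minimum cost flow problem, so the two time models are provably different in difficulty.

In Section 2 we prove the upper bound. A time-expanded network whose layers have variable lengths gives an exact convex quadratic formulation of pseudo-polynomial size.

In Section 3 we encode the run of a machine as the minimizer of a convex, piecewise quadratic function. We use the stack encoding of Siegelmann and Sontag [21], the Fenchel–Young penalties of lifted neural networks [9], and Gremban's doubling of variables [8]. Scellier and Mishra [20] showed that resistor networks with diodes and amplifiers can approximate neural networks. We need an exact simulation, with no amplifiers, with the same coefficients in every step, and with a minimum value that is known in advance unless the machine accepts.

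In Section 4 we realize this function by a fixed network with periodic costs. The mechanism is particular to continuous time. A small change in a price difference moves a switching time proportionally, so the amount shipped obeys Ohm's law.

In Section 5 we generate the periodic costs inside a stationary network, which proves the main theorem. We also derive hardness on a fixed graph and undecidability for unbounded horizons.

The simulation damps its signal by a constant factor in every step. Our lower bounds therefore say nothing about computing $V$ approximately.

## 2 An Exact Time Expansion

Call an instance *integral* if $T$, $y(0)$, all breakpoints and all values of $a,r,d,\lambda$ are integers, and the linear pieces of $c$ and $b$ have integer coefficients. Let $U$ be the largest absolute value of these integers. Rescaling the units of time, flow and cost makes any instance integral, with $\log U$ polynomial in the input size.

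### 2.1 Folding the Time Horizon

For $s\in[0,1]$ let $X(s)=(x_e(k+s))_{e,k}$ and $Y(s)=(y_i(k+s))_{i,k}$, where $0\le k<T$. Fold the data in the same way into $\hat a,\hat r,\hat d$, $\hat b(s)$ and $\hat c^0+s\hat c^1$. For $e=(i,j)$, let column $(e,k)$ of the matrix $B$ be the unit vector $(i,k)$ minus the unit vector $(j,k+\lambda_e(k+))$. The second term is omitted if the arrival time is at least $T$. The constraints become

$$\dot Y=\hat r-BX,\quad 0\le X\le\hat a,\quad 0\le Y\le\hat b,\quad Y_{i,0}(0)=y_i(0),\quad Y_{i,k}(0)=Y_{i,k-1}(1).$$

Put $g=\hat c^1+B^T\hat d$ and $\kappa(s)=g^TX(s)$. Integration by parts shows that the cost is

$$(\hat c^0)^T\!\int_0^1X\,ds+\hat d^TY(1)-\tfrac12\hat d^T\hat r+\int_0^1s\,\kappa(s)\,ds. \tag{1}$$

The integer $\Gamma=1+\sum_{e,k}|g_{e,k}|\hat a_{e,k}$ bounds $|\kappa|$ and is polynomial in $|A|$ and $U$.

Replacing $X$ on an interval by its mean turns $Y$ into a linear interpolation there. Since $\hat b$ is affine, such *averaging* preserves feasibility. It changes only the last term of (1).

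**Definition 2.1.** *A flow is* graded *if there are points $0=s_{\Gamma+1}\le s_\Gamma\le\dots\le s_{-\Gamma}=1$ such that, on each interval $(s_{j+1},s_j)$, the vector $X$ is constant and $\kappa=j$.*

Monotonicity of $\kappa$ is familiar from separated continuous linear programs (compare [1, 22]). We combine it with the integrality of static flows.

**Lemma 1.** *For every feasible flow and every integer $q\ge1$, there is a feasible graded flow whose cost is larger by at most $\Gamma/q$.*

*Proof.* Averaging over the cells $[l/q,(l+1)/q]$ changes the cost by at most $\Gamma/q$. Now optimize over all flows that are constant on these cells. In terms of the rates on the cells and the quantities $qY(l/q)$, this is a static minimum cost flow problem with integer supplies and bounds. It has an integral optimum, so $\kappa$ takes an integer value $\kappa_l$ on cell $l$.

If $\kappa_l<\kappa_{l+1}$, averaging over these two cells would save $(\kappa_{l+1}-\kappa_l)/(2q^2)$, contrary to optimality. So $\kappa$ is nonincreasing. Averaging over each of its level sets gives a graded flow of the same cost. □

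### 2.2 A Convex Quadratic Program

Describe a graded flow by the points $s_j$, the amounts $Z^j=\int_{s_{j+1}}^{s_j}X$ and the storages $Y^j=Y(s_j)$. The last term of (1) equals

$$\sum_{j=-\Gamma}^{\Gamma}\frac j2\,(s_j^2-s_{j+1}^2)=\frac12\sum_{j=1-\Gamma}^{\Gamma}s_j^2-\frac\Gamma2,$$

which is convex. Thus the feasible graded flows, with their costs, correspond to the feasible points of

$$
\begin{aligned}
\text{QP:}\quad\min\ &(\hat c^0)^T\sum_jZ^j+\hat d^TY^{-\Gamma}-\tfrac12\hat d^T\hat r+\tfrac12\sum_{j=1-\Gamma}^{\Gamma}s_j^2-\tfrac\Gamma2\\
\text{s.t. }&0=s_{\Gamma+1}\le s_\Gamma\le\dots\le s_{-\Gamma}=1,\\
&0\le Z^j\le(s_j-s_{j+1})\hat a,\qquad g^TZ^j=j(s_j-s_{j+1}),\\
&Y^j=Y^{j+1}+(s_j-s_{j+1})\hat r-BZ^j,\qquad 0\le Y^j\le\hat b(s_j),\\
&Y^{\Gamma+1}_{i,0}=y_i(0),\qquad Y^{\Gamma+1}_{i,k}=Y^{-\Gamma}_{i,k-1}.
\end{aligned}
$$

**Theorem 2.2.** *An integral instance of CDNFP can be solved exactly, or shown to be infeasible, in time polynomial in $|N|$, $|A|$ and $U$. The optimum flow obtained is piecewise constant with at most $(2\Gamma+1)T$ pieces. In particular, the threshold problem is in EXPTIME.*

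*Proof.* By Lemma 1, QP and CDNFP have the same infimum. The feasible region of QP is compact, so the infimum is attained if it is finite. A convex quadratic program with rational data and linear constraints can be solved exactly in polynomial time [15]. □

## 3 Computations as Convex Minimization

We write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$, and $\|\cdot\|$ is the Euclidean norm.

### 3.1 Machines as Homogeneous Maps

A *two-stack machine* $\mathcal M$ has finitely many states, including an accepting and a rejecting halting state, and two stacks over $\{0,1\}$. The input word $\omega$ is on the first stack. In a non-halting state, the two top symbols (0, 1 or "empty") determine a transition. It changes the state, and on each stack it pushes, pops or does nothing. Such machines simulate Turing machines with polynomial overhead.

The next lemma is a homogeneous version of the simulation in [21].

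**Lemma 2.** *For every $\mathcal M$ there are an integer $\Delta$, an index $o$ and a map $F:\mathbb R^n\to\mathbb R^n$ with the following properties. Each $F_p(u)$ is a rational linear form or equals $u_q+u_q^+$ for some $q$. From $\omega$ one can compute in polynomial time a rational vector $\xi$ of $O(|\omega|)$ bits, with $\|\xi\|\le2$, whose iterates $\xi^k=F^k(\xi)$ satisfy:*

1. *$\xi^k_o>0$ for some $k$ if and only if $\mathcal M$ accepts $\omega$;*
2. *if $\mathcal M$ halts after $\tau$ steps, then $\xi^k=0$ for all $k\ge\Delta(\tau+1)$.*

*Proof.* Represent the state by indicators $z_\sigma\in\{0,1\}$. We use $z=\sum_\sigma z_\sigma$ in place of the constant 1. Represent a stack $\omega_1\omega_2\dots$, with $\omega_1$ on top, by $s=\sum_l(2\omega_l+1)4^{-l}$. Then $s=0$, $s\in[\frac14,\frac12)$ or $s\in[\frac34,1)$, according as the top symbol is empty, 0 or 1. With $s'=\min(4s,z)$ and $s''=\min((4s-2z)^+,z)$, the indicators of these cases are $z-s'$, $s'-s''$ and $s''$.

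A transition from state $\sigma$ has the indicator $h=(z_\sigma+h_1+h_2-2z)^+$, where $h_1,h_2$ indicate the top symbols that it requires. It replaces a stack value $s$ by one of

$$s,\qquad \big(s+(2\delta+1)z\big)/4,\qquad 4s-(2\delta+1)z\qquad(\delta\in\{0,1\}).$$

Call this expression $\tilde s$. It is always less than 4, and it is nonnegative when $h=1$. Hence the new stack value is the sum of $(\tilde s-4(z-h))^+$ over all transitions. The new state indicators are sums of the indicators $h$. A halting configuration enables no transition and is mapped to zero.

Since $\min(t,z)=t-(t-z)^+$ and $t^+=(t+t^+)-t$, one step is computed by a circuit of linear gates and gates $t\mapsto t+t^+$. Insert identity gates to arrange it in layers $0,\dots,\Delta$, and identify the output layer with the input layer. Let $F$ update all gates at once. Let $\xi$ hold the initial configuration in layer 0 and zeros elsewhere, and let $o$ be the indicator of the accepting state in layer 0. Only one layer is nonzero at a time, and $\Delta$ applications of $F$ perform one step. □

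As $F$ is positively homogeneous, properties 1 and 2 also hold for every positive multiple of $\xi$.

### 3.2 Stage Functions

**Definition 3.1.** *A* stage function *is a function of $w=(u,v)\in\mathbb R^m\times\mathbb R^m$ of the form*

$$S(w)=\sum_{p}\big(\alpha_p(w_p^+)^2+\beta_p(w_p^-)^2\big)+\sum_{p<q}\gamma_{pq}(w_p-w_q)^2 .$$

*The coefficients are rational and satisfy $\frac1{16}\le\alpha_p,\beta_p\le1$, $\gamma_{pq}=\gamma_{qp}\ge0$ and $\sum_q\gamma_{pq}\le\frac1{64}$. For $f\in\mathbb R^m$ and an integer $T\ge1$, its* energy *is*

$$E_T(u^0,\dots,u^{T-1})=\sum_{k=0}^{T-1}S(u^k,u^{k+1})-f^Tu^0,\qquad\text{where }u^T=0 .$$

The energy is convex and continuously differentiable. It is at least $\frac1{16}\|u\|^2-\|f\|\|u\|$, and $E_T(0)=0$. Hence it has a minimizer $u$, and

$$\|u\|\le16\|f\|. \tag{2}$$

**Lemma 3.** *For every $\mathcal M$ there is a stage function, with $m=2n$, such that the following holds. Let $\xi$ be a positive multiple of the vector in Lemma 2, and let $f=\frac14(\xi,-\xi)$.*

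1. *If $\mathcal M$ does not accept $\omega$, then $\min E_T\ge-\frac14\|\xi\|^2$ for all $T$.*
2. *If $\mathcal M$ accepts $\omega$ after $\tau$ steps and $T\ge\Delta(\tau+1)$, then $\min E_T<-\frac14\|\xi\|^2$.*

*Proof.* The functions $\varphi(t)=\frac12t^2-\frac14(t^+)^2$ and $\varphi^*(t)=\frac12t^2+\frac12(t^+)^2$ are convex conjugates. Thus $\varphi(t')+\varphi^*(t)-tt'\ge0$, with equality when $t'=t+t^+$. For $\varepsilon>0$ and $u,v\in\mathbb R^n$, let $\Phi=\sum_p\Phi_p$, where

$$\Phi_p(u,v)=\begin{cases}\frac12\big(v_p-\varepsilon F_p(u)\big)^2,&F_p\text{ linear},\\[2pt] \varphi(v_p)+\varphi^*(\varepsilon u_q)-\varepsilon u_qv_p,&F_p(u)=u_q+u_q^+.\end{cases}$$

Then $\Phi$ is continuously differentiable and nonnegative, and it vanishes when $v=\varepsilon F(u)$. Put

$$S_0(u,v)=\Phi(u,v)+\tfrac18\|u\|^2-\tfrac18\|v\|^2-\tfrac1{32}(u_o^+)^2 .$$

This is a linear combination of the terms $(w_p^+)^2$, $(w_p^-)^2$ and $w_pw_q$ with $p\ne q$. As $\varepsilon\to0$, the coefficients of the first two kinds tend to values in $[\frac3{32},\frac38]$, and those of the third kind tend to zero. Use $\pm2w_pw_q=(w_p\pm w_q)^2-w_p^2-w_q^2$ and fix a sufficiently small rational $\varepsilon$. Then $S_0$ has the form and the bounds in Definition 3.1, except that some terms read $\gamma_{pq}(w_p+w_q)^2$. In particular, $S_0$ is convex.

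Consider the convex function

$$\tilde E(u^0,\dots,u^T)=\sum_{k<T}S_0(u^k,u^{k+1})+\tfrac18\|u^T\|^2-\tfrac14\xi^Tu^0 .$$

The squared norms telescope, so

$$\tilde E=-\tfrac18\|\xi\|^2+\tfrac18\|u^0-\xi\|^2+\sum_{k<T}\Phi(u^k,u^{k+1})-\tfrac1{32}\sum_{k<T}\big((u_o^k)^+\big)^2. \tag{3}$$

Evaluate this at $u^k=\varepsilon^k\xi^k$. In case 1, each nonconstant term of (3) vanishes there together with its gradient. By convexity, $\tilde E\ge-\frac18\|\xi\|^2$ everywhere. In case 2, this point has $u^T=0$ and gives $\tilde E<-\frac18\|\xi\|^2$.

It remains to remove the plus signs. Add a variable $\bar w_p$ for each $w_p$, and define $S$ by making the following replacements in $S_0$:

- a one-variable term $\psi(w_p)$ becomes $\psi(w_p)+\psi(-\bar w_p)$;
- $(w_p-w_q)^2$ becomes $(w_p-w_q)^2+(\bar w_p-\bar w_q)^2$;
- $(w_p+w_q)^2$ becomes $(w_p-\bar w_q)^2+(\bar w_p-w_q)^2$.

Then $S$ is a stage function. Its energy is convex and invariant under $(u,\bar u)\mapsto(-\bar u,-u)$, so it has a minimizer with $\bar u=-u$. At such points $E_T=2\tilde E(u^0,\dots,u^{T-1},0)$. Both claims follow. □

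## 4 A Periodic Network that Computes

In this section all transit times are zero and storage is unlimited.

### 4.1 Prices

We temporarily extend the model in two ways. First, we allow *external arcs* with only one end. An *entry arc* brings flow into a node, and an *exit arc* takes flow out. Second, a node may have a *terminal value* $\zeta_i$, in which case $\zeta_iy_i(T)$ is subtracted from the cost. Terminal values are zero unless stated otherwise.

A *price* $\pi_i$ is a piecewise linear function on $[0,T]$ with finitely many jumps $[\pi_i](t)=\pi_i(t+)-\pi_i(t-)$. Its values at $0$ and $T$ are the one-sided limits. The *reduced cost* of $e=(i,j)$ is $c_e^\pi=c_e+\pi_i-\pi_j$, where a missing end has price zero. The following identity underlies weak duality in [12, 18].

**Lemma 4.** *For any prices, the cost of a feasible flow equals*

$$\sum_e\int_0^Tc_e^\pi x_e+\sum_i\Big(\int_0^T(d_i-\dot\pi_i)y_i-\sum_{0<t<T}[\pi_i](t)\,y_i(t)+(\pi_i(T)-\zeta_i)y_i(T)\Big)-\sum_i\Big(\pi_i(0)y_i(0)+\int_0^T\pi_ir_i\Big).$$

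*Proof.* Integration by parts gives

$$\pi_i(T)y_i(T)-\pi_i(0)y_i(0)-\int\pi_i\dot y_i-\int\dot\pi_iy_i-\sum_t[\pi_i](t)\,y_i(t)=0 .$$

Add these expressions to the cost, and substitute for $\dot y_i$ from flow conservation. □

We call the summands of the middle sum the *storage terms*.

### 4.2 Three Gadgets

Fix a stage function $S$ and an even horizon $T$. Put

$$D=2m,\qquad L=40D,\qquad \rho=1/(25L).$$

Create $D$ nodes $(p,\chi)$ with $1\le p\le m$ and $\chi\in\{0,1\}$, called *registers*. Give them the distinct storage costs $1,\dots,D$.

Let $u=(u^0,\dots,u^{T-1})$ have entries of absolute value at most $\rho$, and let $u^T=0$. For $0\le k\le T$ with $k\equiv\chi\pmod 2$, the interval $(k-1,k+1)\cap[0,T]$ is *cycle $k$* of the register $i=(p,\chi)$. During this cycle the register *carries* $u_p^k$ and has the price

$$\pi_i(t)=u_p^k+d_i\,(t-k). \tag{4}$$

This price has slope $d_i$ and jumps downwards between cycles. Let $\pi_i^0$ be the price for $u=0$. It has period 2 and takes values in $[-D,D]$.

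A *phase* is a non-integer multiple $\theta$ of $\frac14$ in $(0,2)$. Put

$$h_\theta(t)=L\cdot\operatorname{dist}(t,\theta+2\mathbb Z).$$

For $0\le H\le\frac32$ and $\mu,\gamma>0$ we use the following gadgets. None of them depends on $u$.

- **Purchase$(i,\theta,H,\mu)$** is an entry arc into $i$ with cost $\pi_i^0(\theta)-H+h_\theta(t)$ and capacity $\mu(L^2-d_i^2)/L$.
- **Sale$(i,\theta,H,\mu)$** is an exit arc from $i$ with cost $-\pi_i^0(\theta)-H+h_\theta(t)$ and the same capacity.
- **Link$(i,j,\theta,\gamma)$**, for registers with $d_i>d_j$, has a new node $\ell$ with storage cost $D$. It has arcs $(i,\ell)$ and $(j,\ell)$ with costs $3D-\pi_i^0(\theta)$ and $3D-\pi_j^0(\theta)$. It also has an exit arc from $\ell$ with cost $-3D-1+h_\theta(t)$. All three capacities are $2\gamma(d_i-d_j)$.

We give a link node the price $\pi_\ell=\min(\pi_i+c_{i\ell},\,\pi_j+c_{j\ell})$. This price is positive, has slope at most $D$, and jumps only downwards. Both arcs into $\ell$ have nonnegative reduced cost, and at each time one of them has reduced cost zero.

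The *natural flow* of a gadget saturates the external arc when its reduced cost is negative, and leaves it empty otherwise. In a link, it feeds the exit arc through an arc of reduced cost zero and stores nothing at $\ell$.

The *windows* of a gadget are the intervals of radius $\frac18$ around the points of $\theta+2\mathbb Z$ in $[0,T]$. Its *gain* in a window is minus the total reduced cost of the natural flow there.

**Lemma 5.** *The reduced cost of the external arc is positive outside the windows. If $i$ and $j$ carry $w$ and $w'$ in a window, the gains of a purchase, a sale and a link are*

$$\mu\big((H+w)^+\big)^2,\qquad \mu\big((H-w)^+\big)^2,\qquad \gamma(w-w')^2+\nu(1-w)^2+\nu'(1-w')^2 .$$

*Here $\nu=\gamma\frac{d_i-d_j}{L-d_i}$ and $\nu'=\gamma\frac{d_i-d_j}{L+d_j}$ lie in $[0,\gamma]$. The net amount that the natural flow delivers to a register in a window is the partial derivative of the gain with respect to the number carried by that register.*

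*Proof.* Outside the windows, the reduced cost is at least $L/8-\frac32-2D-\rho>0$. Inside a window no price jumps. Let $s$ be the time measured from its centre.

For a purchase, the reduced cost is $L|s|-d_is-(H+w)$. It is negative on an interval of length $2L(H+w)^+/(L^2-d_i^2)$, which lies inside the window. Its negative part is a triangle of height $(H+w)^+$. This gives the stated gain, and the amount delivered is $2\mu(H+w)^+$. A sale has reduced cost $L|s|+d_is-(H-w)$ and is treated in the same way.

For a link, the reduced cost of the exit arc is

$$L|s|-1+\min(w+d_is,\ w'+d_js).$$

The two lines cross at $s^*=(w'-w)/(d_i-d_j)$, and the first is the lower one for $s<s^*$. Since $|s^*|\le2\rho<(1-\rho)/(L+D)$, the reduced cost is negative exactly between

$$s_-=-\frac{1-w}{L-d_i}\qquad\text{and}\qquad s_+=\frac{1-w'}{L+d_j},$$

and $s_-<s^*<s_+$. To find the area of the negative part, use the first line on $[s_-,0]$ and the second on $[0,s_+]$, and add the triangle between the lines over the interval from $0$ to $s^*$. The area is

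$$\frac{(1-w)^2}{2(L-d_i)}+\frac{(1-w')^2}{2(L+d_j)}+\frac{(w-w')^2}{2(d_i-d_j)}.$$

Multiplying by the capacity gives the gain. Register $i$ feeds the exit arc for a time $s^*-s_-$, and register $j$ for a time $s_+-s^*$. These times are the negatives of the two partial derivatives of the area. □

### 4.3 The Network and its Optimum Value

In *stage $k$*, the interval $[k,k+1]$, the registers carry the $2m$ entries of $w=(u^k,u^{k+1})$. Call the entries of $u^k$ *old* and those of $u^{k+1}$ *new*. The register $i_p$ that carries $w_p$ depends only on the parity $\chi$ of $k$. For each $\chi\in\{0,1\}$ we install the following gadgets.

1. For each pair with $\gamma_{pq}>0$, a link between $i_p$ and $i_q$ with phase $\chi+\frac12$ and parameter $\gamma_{pq}$. Let $\nu_p$ be the sum of the coefficients of $(1-w_p)^2$ in their gains. Then $0\le\nu_p\le\frac1{64}$.
2. For each $p$, Purchase$(i_p,\chi+\frac12,0,\alpha_p-\nu_p-\frac1{32})$ and Sale$(i_p,\chi+\frac12,0,\beta_p-\nu_p-\frac1{32})$. The last parameters lie in $[\frac1{64},1]$.
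3. For each new $p$, the *opening* Purchase$(i_p,\chi+\frac14,1+32\nu_p,\frac1{32})$.
4. For each old $p$, the *closing* Sale$(i_p,\chi+\frac34,1-32\nu_p,\frac1{32})$.

There are no supplies. Register $(p,0)$ has initial storage $\frac1{16}-f_p$, and all other nodes start empty. Let $V_T$ be the optimum value of this network.

**Lemma 6.** *There is a rational constant $C$, depending only on $S$, such that $V_T=-CT-\min E_T$ whenever $T$ is even and $\|f\|\le\rho/16$.*

*Proof.* Add up the gains of Lemma 5 in stage $k$. Apart from constants, the links contribute $\sum\gamma_{pq}(w_p-w_q)^2$ and, for each $p$, the terms $\nu_pw_p^2-2\nu_pw_p$. An opening purchase contributes $\frac1{32}w_p^2+(2\nu_p+\frac1{16})w_p$. A closing sale contributes $\frac1{32}w_p^2+(2\nu_p-\frac1{16})w_p$. Together with item 2, the total is

$$S(u^k,u^{k+1})+\tfrac1{16}\mathbf 1^T(u^{k+1}-u^k)+C_\chi$$

for a constant $C_\chi$. Put $C=(C_0+C_1)/2$. Summing over all stages and using $u^T=0$ gives

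$$\text{total gain}+\sum_i\pi_i(0)y_i(0)=E_T(u)+CT. \tag{5}$$

Now let $u$ minimize $E_T$. By (2), its entries are at most $\rho$ in absolute value. All prices have slope at most the storage cost, jump only downwards, and are nonnegative at $T$. So the storage terms in Lemma 4 are nonnegative for every feasible flow. The arc terms add up to at least minus the total gain. Hence $V_T\ge-E_T(u)-CT$.

We show that the natural flow of all gadgets is feasible and attains this bound. By Lemma 5 and (5), the net amount that register $(p,\chi)$ receives in cycle $k<T$, including its initial storage if $k=0$, is $\partial E_T/\partial u_p^k=0$. Hence the register is empty at the end of every such cycle.

Next we check that its storage is nonnegative within a cycle $k$. For $k\ge1$, the first gadget to act on it is the opening purchase. This delivers at least $\frac1{16}+2\nu-\frac\rho{16}$, where $\nu$ is the register's value $\nu_p$ in stage $k-1$. For $k=0$, the initial storage is at least $\frac1{16}-\frac\rho{16}$.

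Then the gadgets of items 1 and 2 act, around the times $k-\frac12$ and $k+\frac12$, as far as these lie in $[0,T]$. On each occasion, the links and the sale remove at most

$$2\nu_p(1+\rho)+4\rho\sum_q\gamma_{pq}+2\rho\le2\nu_p+3\rho,$$

with the value $\nu_p$ of that stage. So the storage remains at least $\frac1{32}-7\rho>0$. If $k<T$, the closing sale finally lowers it monotonically to zero. The flow is therefore feasible.

Its storage terms vanish. Indeed, link nodes are always empty. A register has $\dot\pi_i=d_i$ and is empty whenever its price jumps. At time $T$, the registers $(p,1)$ are empty and the registers $(p,0)$ have price $u_p^T=0$. By Lemma 4 and (5), the cost is $-E_T(u)-CT$. □

**Theorem 4.1.** *For every two-stack machine $\mathcal M$ there are constants $C,\Delta$ and a network $G_{\mathcal M}$ of the above form with the following property. From $\omega$ one can compute in polynomial time an initial storage and a number $K_\omega$, both of $O(|\omega|)$ bits, such that:*

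1. *if $\mathcal M$ does not accept $\omega$, then $V_T+CT\le K_\omega$ for all even $T$;*
2. *if $\mathcal M$ accepts $\omega$ after $\tau$ steps, then $V_T+CT>K_\omega$ for all even $T\ge\Delta(\tau+1)$.*

*Proof.* Take the stage function of Lemma 3, and multiply the vector of Lemma 2 by $\rho/16$ to obtain $\xi$. Then $\|f\|\le\rho/16$. Apply Lemmas 3 and 6 with $K_\omega=\frac14\|\xi\|^2$. □

## 5 Hardness Results for CDNFP

The only data of $G_{\mathcal M}$ that depend on time are the costs of the external arcs. Each has the form $c^0+h_\theta(t)$ with a constant $c^0$.

### 5.1 Removing the Dependence on Time

We generate $h_\theta$ by repeatedly folding a linear price. The construction is in the spirit of the exponential examples for parametric flows by Zadeh [23] and Carstensen [3].

**Lemma 7.** *An external arc $e$ with capacity $a$ and cost $c^0+h_\theta(t)$ can be replaced by $O(\log T)$ nodes and ordinary arcs with constant data and terminal values. The optimum value changes by a number that is computable in polynomial time from $a,\theta,L$ and $T$.*

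*Proof.* Let $J$ be the least integer with $2^{J-1}\ge T+2$. For $1\le j\le J$ put

$$g_j(t)=L\cdot\operatorname{dist}(t,\theta-2+2^j\mathbb Z).$$

On $[0,T]$ we have

$$g_1=h_\theta,\qquad g_J(t)=L(t-\theta+2),\qquad g_j=\min(g_{j+1},\,2^jL-g_{j+1}). \tag{6}$$

Create empty nodes $P_j$ and $Q_j$ with prices $g_j$ and $-g_j$. The terminal value of each new node is its price at $T$. Its storage cost is $L$, except that $Q_J$ has storage cost $-L$. For $j<J$, node $P_j$ has supply $-2^ja$ and node $Q_j$ has supply $2^ja$. Both $P_J$ and $Q_J$ have supply $2^Ja$.

For each $j<J$, add four arcs of capacity $2^{j+1}a$:

$$(P_{j+1},P_j),\ (Q_j,Q_{j+1})\ \text{ with cost }0,\qquad (Q_{j+1},P_j),\ (Q_j,P_{j+1})\ \text{ with cost }2^jL .$$

By (6), their reduced costs are nonnegative. At each time, one of the two arcs from level $j+1$ into $P_j$ has reduced cost zero. So has one of the two arcs from $Q_j$ to level $j+1$.

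Give $e$ the constant cost $c^0$. If it is an entry arc, let it leave $P_1$. If it is an exit arc, let it enter $Q_1$. Give all old nodes the price zero. Then the reduced cost of $e$ is its original cost $c^0+h_\theta$.

Put $R=\sum\int_0^T\pi_ir_i$, summed over the new nodes. By Lemma 4, the cost of a feasible flow in the new network equals the cost of its restriction to the old network, minus $R$, plus the arc and storage terms of the new part. These last terms are nonnegative.

Conversely, every feasible flow in the old network extends so that these terms vanish. Proceed through the levels $j=1,2,\dots$. The net flow between a node of level $j$ and the levels below it has rate at most $2^ja$ in absolute value. For $j<J$, node $P_j$ therefore stays empty if it receives a suitable rate in $[0,2^{j+1}a]$ from level $j+1$. Node $Q_j$ stays empty if it sends a suitable rate in the same range to level $j+1$. Use arcs of reduced cost zero for both. The supplies of $P_J$ and $Q_J$ keep their storage nonnegative. Their storage terms vanish because the slopes of their prices equal their storage costs.

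So the optimum value changes by $-R$. Each $\int_0^Tg_j$ is computed from the number of complete periods and one partial period. □

**Theorem 5.1.** *Under Assumption 1, the threshold problem for CDNFP is EXPTIME-complete. It is EXPTIME-hard for each of the following classes of single-commodity instances with $T=1$ and integer data:*

(a) *stationary instances with nonnegative transit and storage costs;*

(b) *instances of CNFP with constant capacities and supplies and linear transit costs.*

*Proof.* Membership is Theorem 2.2. For hardness, take a language in EXPTIME. Let $\mathcal M$ decide its complement within $2^{\mathrm{poly}(|\omega|)}$ steps. Given $\omega$, choose an even $T$ of polynomially many bits that is large enough for Theorem 4.1. Then $\omega$ is in the language if and only if $V_T\le K_\omega-CT$.

Apply Lemma 7 to all external arcs of $G_{\mathcal M}$. The result has $O(\log T)$ nodes and arcs, no external arcs, and constant data. Each of the remaining steps shifts or scales the optimum value by a known amount, and we adjust the threshold accordingly.

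For (b), apply Lemma 4 with $\pi_i(t)=\zeta_i+d_i(t-T)$. The storage terms vanish, and the reduced costs are linear in $t$.

For (a), apply Lemma 4 with $\pi_i(t)=\zeta_i-L(t-T)$. The terminal values disappear, the storage costs become $d_i+L\ge0$, and the reduced costs are constant. If an arc $e=(i,j)$ now has negative cost, substitute $x_e=a_e-x'_e$. This reverses the arc, changes the sign of its cost, and moves a supply $a_e$ from $i$ to $j$.

In both cases, rescale time so that $T=1$, and rescale flow and cost to clear denominators. All numbers have $O(\log T+|\omega|)$ bits, and the construction takes polynomial time. □

**Corollary 1.** *Consider the instances of class (a) with at most $|N|^2$ arcs in which all numbers, including $K$, have absolute value at most $2^{|N|}$. Their threshold problem can be decided in time $2^{O(|N|)}$. There is a $\delta>0$ such that no deterministic Turing machine decides it in time $O(2^{\delta|N|})$.*

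*Proof.* The upper bound is Theorem 2.2. By the time hierarchy theorem [11], some language is decidable in time $2^{O(|\omega|)}$ but not in time $O(2^{|\omega|})$. For this language the reduction has $\log T=O(|\omega|)$. After padding with isolated nodes, it produces instances of the stated kind with $|N|=O(|\omega|)$. An algorithm with sufficiently small $\delta$ would then decide the language in time $O(2^{|\omega|})$. □

In particular, every variant of the Descent Algorithm or the Adaptive Discretization Algorithm of [12] that stops with the exact optimum needs exponential time in the worst case, with or without purification. The bound is not a consequence of output size, since it holds for a question with a one-bit answer.

### 5.2 Fixed Graphs and Unbounded Horizons

External arcs can be attached to one additional node with zero storage cost, unlimited storage, and a supply equal to the total capacity of the entry arcs. This node never runs short, so the optimum value is unchanged. We use this convention in the next two proofs.

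**Theorem 5.2.** *There is a fixed graph, with fixed transit times in $\{0,2\}$, on which the threshold problem is EXPTIME-complete under Assumption 1. This holds even if every data function has a bounded number of breakpoints.*

*Proof.* Let $\mathcal M$ decide the complement of an EXPTIME-complete language in exponential time, and choose $T$ as in the proof of Theorem 5.1. For each external arc $e$ of $G_{\mathcal M}$, with end $i$ and capacity $a$, create an empty node $\ell$ with storage capacity zero. Give $\ell$ a free loop with transit time 2, whose capacity is $aT$ before time $T-2$ and zero afterwards.

If $e$ is an exit arc, replace it by a free arc $(i,\ell)$ of capacity $a$ and an exit arc from $\ell$. The latter has capacity $aT$ and cost $c_e(t)$ on $[T-2,T]$, and zero capacity and cost before. Flow that leaves $i$ at time $t$ must circle until the time in $[T-2,T)$ congruent to $t$ modulo 2. By periodicity it pays $c_e(t)$.

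If $e$ is an entry arc, replace it by a free arc $(\ell,i)$ of capacity $a$ and an entry arc into $\ell$. The latter has capacity $aT$ and cost $c_e(t)$ on $[0,2)$, and zero capacity and cost afterwards. All flow bought in this way must eventually reach $i$, and flow arriving at time $t$ has paid $c_e(t)$.

The capacities $aT$ are never binding. So the optimum value is unchanged, and Theorems 4.1 and 2.2 give the result. □

**Theorem 5.3.** *There is a fixed network with the following properties. It has zero transit times, unlimited storage, and constant rational capacities, supplies and storage costs. Its transit costs are rational, continuous, piecewise linear and of period 2. Given a rational initial storage and a rational $K$, it is undecidable whether the optimum value is at most $K$ for every even horizon $T$.*

*Proof.* Choose $\mathcal M$ with an undecidable acceptance problem. Add to $G_{\mathcal M}$ an isolated node with initial storage 1 and storage cost $C$. The optimum value becomes $V_T+CT$. By Theorem 4.1, it is at most $K_\omega$ for all even $T$ if and only if $\mathcal M$ does not accept $\omega$. □
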